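# Existence of Projective Mappings for Optimization over Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-backward semi-envelope for minimizing a function over $\{x\in\mathcal X: c(x)=0\}$ is built from a projective mapping of the convex set $\mathcal X$. This is a positive semidefinite matrix field whose null space is the span of the normal cone. We determine which sets have one. A $C^\infty$ projective mapping exists if and only if $\mathcal X$ has a $C^\infty$ pointed reduction at every point. A continuous one exists if and only if constraint nondegeneracy is stable under perturbation. We also show that projective mappings are necessary for the semi-envelope to be exact on problems over $\mathcal X\times\mathcal X$, and we give a Lipschitz smooth formula for every polyhedron. We then classify several families of cones. A homogeneous cone has a continuous projective mapping if and only if it is symmetric, so no nonsymmetric homogeneous cone is $C^1$-cone reducible. The doubly nonnegative and completely positive cones have a $C^\infty$ projective mapping up to order three, and no continuous one from order four on.

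## 1 Introduction

We study the constrained problem

$$
\min_{x\in\mathcal X}\ f(x)\qquad\text{s.t.}\qquad x\in\mathcal M:=\{x\in\mathbb R^n: c(x)=0\},\tag{NCP}
$$

where $\mathcal X\subseteq\mathbb R^n$ is nonempty, closed and convex, and $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^p$ are of class $C^2$. For $x\in\mathcal X$, let

$$
\mathcal L(x):=\mathcal T_{\mathcal X}(x)\cap-\mathcal T_{\mathcal X}(x)=\mathcal N_{\mathcal X}(x)^\perp
$$

be the lineality space of the tangent cone. A feasible point $x$ is *nondegenerate* if $\nabla c(x)^\top\mathcal L(x)=\mathbb R^p$.

Hu, Liu, Toh and Xiao [7] remove the constraint $x\in\mathcal X$ by minimizing, over $\mathcal M$, the forward-backward semi-envelope

$$
\psi_\mu(x):=\min_{w\in\mathcal X}\ f(x)+\langle J(x)\nabla f(x),w-x\rangle+\frac1{2\mu}\|w-x\|^2 .\tag{FBSE}
$$

For compact $\mathcal X$ and small $\mu$, nondegeneracy makes the two problems share their stationary points near the feasible set. Apart from a regularization that vanishes at feasible points, the matrix $J$ is

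$$
J=I-\nabla c\,(\nabla c^\top Q\nabla c)^{-1}\nabla c^\top Q,\tag{1.1}
$$

where $Q$ is assumed to be a locally Lipschitz smooth mapping of the following kind.

**Definition 1.1.** A mapping $Q:\mathbb R^n\to\mathbb S^n_+$ is a *projective mapping* for $\mathcal X$ if $\operatorname{null}Q(x)=\operatorname{span}\mathcal N_{\mathcal X}(x)$ for all $x\in\mathcal X$. Equivalently, $\operatorname{range}Q(x)=\mathcal L(x)$ on $\mathcal X$.

Projective mappings were introduced by Xiao, Tang, Wang and Toh [15] to construct exact penalty functions. They also underlie a quadratically convergent alternating projection method [16] and a recent penalty method for geometric constraints [8]. These works provide formulas for particular sets, such as the orthant, the ball, the simplex and the semidefinite cone. To our knowledge, no criterion for existence has been given. When a set is absent from the tables, one cannot tell whether a formula has been overlooked or cannot exist. This raises the question:

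> Which convex sets admit a projective mapping, and can the semi-envelope be exact without one?

Our first answer links Definition 1.1 to the pointed reductions of Bonnans and Shapiro [1], a notion from sensitivity analysis. In class $C^\infty$ the two are equivalent (Theorem 3.5). For the class $C^{1,1}$ used in [7], we obtain

$$
C^{2,1}\text{ pointed reductions}\ \Longrightarrow\ C^{1,1}\text{ projective mapping}\ \Longrightarrow\ C^{1,1}\text{ pointed reductions},\tag{1.2}
$$

and neither implication can be reversed.

We next show that a different choice of $J$ cannot avoid the assumption. If (FBSE) can be made exact near the nondegenerate points of problems over $\mathcal X\times\mathcal X$ with one linear constraint, then $\mathcal X$ has a projective mapping as smooth as $J$ (Theorem 3.8).

Finally, we settle the question for the sets in Table 1. The second row gives a characterization of symmetric cones: they are exactly the homogeneous cones over which constraint nondegeneracy is stable (Theorem 4.1).

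| Set | Projective mapping |
|---|---|
| Polyhedron | $C^\infty$, and an explicit $C^{1,1}$ formula |
| Homogeneous cone | Polynomial if symmetric; otherwise none that is continuous |
| Sparse PSD cone of a graph, and its dual | Polynomial for disjoint unions of cliques; otherwise none that is continuous |
| Doubly nonnegative or completely positive cone of order $n$ | $C^\infty$ for $n\le3$; none that is continuous for $n\ge4$ |
| Copositive cone of order at least 3 | None that is continuous |
| Nonnegative or sum-of-squares forms of even degree at least 4, in at least 2 variables | None that is continuous |
| Exponential cone | None that is locally Hölder continuous |

*Table 1: Existence of projective mappings.*

Section 2 fixes notation and definitions. Section 3 proves the general criteria and treats polyhedra. Section 4 classifies the cones in Table 1, and Section 5 concludes.

## 2 Preliminary

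### 2.1 Notation

We write $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$ and set $\delta(x):=\dim\operatorname{span}\mathcal N_{\mathcal X}(x)$.

Throughout, $\mathscr C$ is one of the classes $C^k$ ($0\le k\le\infty$) or $C^{k,1}$ ($0\le k<\infty$). Membership in $C^{k,1}$ means that the $k$-th derivative is locally Lipschitz. When $\mathscr C\subseteq C^1$, flows of vector fields of class $\mathscr C$ are of class $\mathscr C$, and the inverse function theorem holds in $\mathscr C$.

A *tangent field* on an open set $U$ is a mapping $V:U\to\mathbb R^n$ with $V(y)\in\mathcal L(y)$ for all $y\in\mathcal X\cap U$. We call $x\in\mathcal X$ *$\mathscr C$-regular* if $\mathcal L(x)$ is spanned by the values at $x$ of tangent fields of class $\mathscr C$ defined near $x$. After multiplication by a cutoff function, these fields may be assumed to be defined on $\mathbb R^n$ with compact support.

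### 2.2 Reducibility and exactness

The first definition is from [1, Definition 3.135].

**Definition 2.1.** A *pointed reduction* of $\mathcal X$ at $x$ consists of an open neighborhood $U$ of $x$, a $C^1$ mapping $\Xi:U\to\mathbb R^m$ and a closed convex set $C\subseteq\mathbb R^m$ such that

1. $D\Xi(x)$ is surjective;
2. $\mathcal X\cap U=\Xi^{-1}(C)$;
3. $\mathcal T_C(\Xi(x))$ contains no line.

The class of the reduction is that of $\Xi$. If $C-\Xi(x)$ is a cone, then $\mathcal X$ is *cone reducible* at $x$. A set is cone reducible if this holds at each of its points.

A feasible point $x$ is *stationary* for (NCP) if $-\nabla f(x)\in\mathcal N_{\mathcal X}(x)+\operatorname{range}\nabla c(x)$. The next definition states a minimal requirement for an exact semi-envelope. It does not assume the form (1.1).

**Definition 2.2.** Fix $\mathcal X$ and $c$. A locally Lipschitz mapping $J$ from an open set $U$ to $\mathbb R^{n\times n}$ is *consistent* if the following holds for all $f$, all $\mu>0$ and all stationary points $x\in U$ of (NCP): the function $\psi_\mu$ is differentiable at $x$, and

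$$
\psi_\mu(x)=f(x),\qquad \nabla\psi_\mu(x)\in\operatorname{range}\nabla c(x).
$$

## 3 Existence of Projective Mappings

Section 3.1 makes the existence problem local, and Section 3.2 gives the geometric criteria. Section 3.3 proves necessity for (FBSE), and Section 3.4 treats polyhedra.

### 3.1 Basic properties

We start by passing from matrix fields to vector fields. The weighted sum in the proof is a familiar device for distributions of nonconstant rank; compare [2].

**Lemma 3.1.** *The set $\mathcal X$ has a projective mapping of class $\mathscr C$ if and only if all its points are $\mathscr C$-regular.*

*Proof.* The columns of a projective mapping are tangent fields that span $\mathcal L(x)$ at every $x\in\mathcal X$.

Conversely, let $\Sigma_d=\{x\in\mathcal X:\dim\mathcal L(x)=d\}$. For $x\in\Sigma_d$, choose $d$ compactly supported tangent fields that form a basis of $\mathcal L(x)$ at $x$. They stay independent on a neighborhood $U_x$, so they span $\mathcal L(y)$ for all $y\in U_x\cap\Sigma_d$. Countably many $U_x$ cover $\Sigma_d$. Taking all $d$, we obtain a countable family $\{V_j\}$ that spans $\mathcal L(y)$ at every $y\in\mathcal X$.

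Choose $\varepsilon_j>0$ such that $\varepsilon_jV_jV_j^\top$ has norm at most $2^{-j}$ in $\mathscr C$, using the $C^j$ norm if $\mathscr C=C^\infty$. Then $Q=\sum_j\varepsilon_jV_jV_j^\top$ is positive semidefinite and of class $\mathscr C$. For $y\in\mathcal X$, we have $\operatorname{null}Q(y)=\bigcap_jV_j(y)^\perp=\mathcal L(y)^\perp$. ∎

For a cone $\mathcal K$, regularity is invariant under positive scaling. Hence our nonexistence results for $\mathcal K$ also hold for every compact convex set that agrees with $\mathcal K$ near the origin, as in the truncation used in [7].

Call a closed convex set $\mathcal Y$ a *retract* of $\mathcal X$ if there are linear maps $\iota,\pi$ with $\iota(\mathcal Y)\subseteq\mathcal X$, $\pi(\mathcal X)\subseteq\mathcal Y$ and $\pi\iota=I$. Retracts inherit projective mappings.

**Lemma 3.2.** *If $Q$ is a projective mapping for $\mathcal X$, then $y\mapsto\pi Q(\iota y)\pi^\top$ is one for the retract $\mathcal Y$.*

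*Proof.* The maps $\iota$ and $\pi$ send tangent cones into tangent cones. Thus $\iota\mathcal L_{\mathcal Y}(y)\subseteq\mathcal L_{\mathcal X}(\iota y)$ and $\pi\mathcal L_{\mathcal X}(\iota y)\subseteq\mathcal L_{\mathcal Y}(y)$. Since $\pi\iota=I$, the second inclusion is an equality. Finally, $\operatorname{range}(\pi Q\pi^\top)=\pi\operatorname{range}Q$ because $Q\succeq0$. ∎

### 3.2 Geometric characterizations

We first treat the continuous case.

**Theorem 3.3.** *The following are equivalent.*

1. *$\mathcal X$ has a continuous projective mapping.*
2. *Nondegeneracy is stable: for every $p$, the set $\{(x,G):G^\top\mathcal L(x)=\mathbb R^p\}$ is open in $\mathcal X\times\mathbb R^{n\times p}$.*
3. *The mapping $x\mapsto\operatorname{span}\mathcal N_{\mathcal X}(x)$ has a closed graph.*

*These conditions imply that $\delta$ is upper semicontinuous on $\mathcal X$.*

*Proof.* Given (1), the condition $G^\top\mathcal L(x)=\mathbb R^p$ reads $G^\top Q(x)G\succ0$, which gives (2). Also, $\delta=n-\operatorname{rank}Q$ is upper semicontinuous. For $p=1$, the complement of the set in (2) is the graph in (3), so (2) implies (3).

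Assume (3). Let $x_k\to x$ in $\mathcal X$, let $v\in\mathcal L(x)$, and let $u_k$ be the projection of $v$ onto $\mathcal L(x_k)^\perp$. Then $\|u_k\|^2=\langle u_k,v\rangle$. Every cluster point $u$ lies in $\mathcal L(x)^\perp$, so $\|u\|^2=\langle u,v\rangle=0$. Hence $\operatorname{dist}(v,\mathcal L(x_k))\to0$, and $\mathcal L$ is lower semicontinuous.

By Michael's theorem [10], a lower semicontinuous mapping from a metric space to the nonempty closed convex subsets of $\mathbb R^n$ has a continuous selection through any point of its graph. These selections extend from $\mathcal X$ to $\mathbb R^n$ by Tietze's theorem. Lemma 3.1 now gives (1). ∎

In the differentiable case, we straighten $\mathcal X$ along the flows of tangent fields. This is the flow-box construction used in the orbit theorem [13].

**Proposition 3.4.** *Let $x\in\mathcal X$.*

1. *If $\mathcal X$ has a pointed reduction at $x$ with $D\Xi$ of class $\mathscr C$, then $x$ is $\mathscr C$-regular.*
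2. *If $\mathscr C\subseteq C^1$ and $x$ is $\mathscr C$-regular, then $\mathcal X$ has a pointed reduction of class $\mathscr C$ at $x$.*

*Proof.* (1) Shrink $U$ so that $D\Xi$ is surjective on $U$. By [11, Exercise 6.7],

$$
\mathcal T_{\mathcal X}(y)=D\Xi(y)^{-1}\,\mathcal T_C(\Xi(y)),\qquad y\in\mathcal X\cap U.\tag{3.1}
$$

Thus $\operatorname{null}D\Xi(y)\subseteq\mathcal L(y)$, with equality at $y=x$ by pointedness. The columns of $I-D\Xi^\top(D\Xi D\Xi^\top)^{-1}D\Xi$ are the required fields.

(2) Translate so that $x=0$. Choose compactly supported tangent fields $V_1,\dots,V_d$ of class $\mathscr C$ whose values at $0$ form a basis of $\mathcal L(0)$. Let $\phi^i_t$ be their flows.

Let $y(t)$ be a trajectory of $V_i$, and put $\rho(t)=\operatorname{dist}(y(t),\mathcal X)^2$. The vector $y-\Pi_{\mathcal X}y$ is normal to $\mathcal X$ at $\Pi_{\mathcal X}y$, hence orthogonal to $V_i(\Pi_{\mathcal X}y)$. Therefore

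$$
|\rho'|=2\,\big|\langle y-\Pi_{\mathcal X}y,\ V_i(y)-V_i(\Pi_{\mathcal X}y)\rangle\big|\le2\operatorname{Lip}(V_i)\,\rho .
$$

Gronwall's inequality, in both time directions, gives $\phi^i_t(\mathcal X)=\mathcal X$.

Put $F=\mathcal L(0)^\perp$ and $C=\mathcal X\cap F$, and define

$$
\Phi(t,z)=\phi^1_{t_1}\circ\cdots\circ\phi^d_{t_d}(z),\qquad(t,z)\in\mathbb R^d\times F .
$$

Then $\Phi(t,z)\in\mathcal X$ if and only if $z\in C$. The derivative of $\Phi$ at the origin is $(t,z)\mapsto\sum_it_iV_i(0)+z$, which is invertible. Let $\Xi$ be the $F$-component of the local inverse. The first two conditions of Definition 2.1 follow. The third holds because the lineality space of $\mathcal T_C(0)$ lies in $\mathcal L(0)\cap F=\{0\}$. ∎

Lemma 3.1 and Proposition 3.4 together yield the characterization.

**Theorem 3.5.** *A closed convex set has a $C^\infty$ projective mapping if and only if it has a $C^\infty$ pointed reduction at every point.*

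*For $k\ge1$, pointed reductions of class $C^{k+1}$ at all points give a $C^k$ projective mapping, which in turn gives pointed reductions of class $C^k$. The same holds with $C^{k+1,1}$ and $C^{k,1}$.*

In particular, every $C^\infty$-cone reducible set has a $C^\infty$ projective mapping. The next example shows that both implications in (1.2) are strict.

**Example 3.6.** (a) The set $\{(z,y):y\ge\max(z,0)^2\}$ has $C^{1,1}$ pointed reductions everywhere. A tangent field satisfies $V_2=2\max(z,0)V_1$ along the boundary, which is a $C^1$ curve. This is impossible for a $C^1$ field with $V_1(0)\ne0$. Hence there is no $C^1$ projective mapping.

(b) Let $h\in C^{1,1}(\mathbb R)$ have compact support, be smooth off $0$, and equal $z^2\sin\log|z|$ near $0$. For large $M$, the function

$$
g(t,z)=|z|+M(t^2+z^2)+h(z)\sin t
$$

is convex. Let $\mathcal X$ be its epigraph. The boundary is smooth where $z\neq0$. At the remaining boundary points, $\mathcal L$ is spanned by the $C^{1,1}$ tangent field $(1,0,\partial_tg)$. So $\mathcal X$ has a $C^{1,1}$ projective mapping.

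Suppose $\Xi$ were a $C^2$ pointed reduction at $0$. The null space of $D\Xi(0)$ is the $t$-axis, so $\Xi(t,\cdot)$ is a local diffeomorphism for small $t$. The epigraphs of $g(t,\cdot)$ and $g(0,\cdot)$ would then be $C^2$-diffeomorphic near their corners. The latter is bounded by two smooth arcs. For small $t\ne0$, however, $g(t,\cdot)$ has no one-sided second-order expansion at $0$, a contradiction.

### 3.3 Necessity for the semi-envelope

We first express consistency as a condition on $J$ alone.

**Lemma 3.7.** *A locally Lipschitz $J$ is consistent on $U$ if and only if, at every feasible $x\in U$,*

$$
J(x)g\in\mathcal N_{\mathcal X}(x)\cap\big(g+\operatorname{range}\nabla c(x)\big)\quad\text{for all } g\in\mathcal N_{\mathcal X}(x)+\operatorname{range}\nabla c(x).\tag{3.2}
$$

*Proof.* Put $u(x)=J(x)\nabla f(x)$. Then $\psi_\mu(x)=f(x)+m(x,u(x))$, where

$$
m(x,u)=\frac1{2\mu}\operatorname{dist}(x-\mu u,\mathcal X)^2-\frac\mu2\|u\|^2 .
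$$

The function $m$ is $C^1$. With $T=\Pi_{\mathcal X}(x-\mu u)$, we have $\nabla_xm=(x-T)/\mu-u$ and $\nabla_um=T-x$.

For $x\in\mathcal X$, the choice $w=x$ in (FBSE) gives the value $f(x)$. By strong convexity, $\psi_\mu(x)=f(x)$ holds exactly when $T=x$, that is, when $-u(x)\in\mathcal N_{\mathcal X}(x)$. In that case $\nabla_um=0$. Since $u$ is locally Lipschitz, $\psi_\mu$ is then differentiable at $x$ with gradient $(I-J(x))\nabla f(x)$.

Definition 2.2 therefore amounts to (3.2) with $g=-\nabla f(x)$. Every $g$ in (3.2) arises from a linear $f$. ∎

We can now recover a projective mapping from consistent choices of $J$.

**Theorem 3.8.** *For $\mathscr C\ne C^0$, the following are equivalent.*

1. *$\mathcal X$ has a projective mapping of class $\mathscr C$.*
2. *For every $m\ge1$ and every $C^\infty$ equality constraint on $\mathcal X^m$, a consistent $J$ of class $\mathscr C$ exists near each nondegenerate feasible point.*
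3. *Statement (2) holds for $m=2$ and all constraints $c(x,y)=\langle a,x-y\rangle$ with $a\in\mathbb R^n$.*

*Proof.* Assume (1). The block diagonal mapping formed from $m$ copies of $Q$ is projective for $\mathcal X^m$. With it, (1.1) is defined and of class $\mathscr C$ near a nondegenerate point. At feasible points, $J$ fixes normal vectors and annihilates $\nabla c$, so (3.2) holds. This gives (2), and (3) is a special case.

Assume (3). Fix $\bar x\in\mathcal X$ and $0\ne a\in\mathcal L(\bar x)$, and put $b=\nabla c=(a,-a)$. The point $(\bar x,\bar x)$ is feasible and nondegenerate, so a consistent $J$ exists near it. Since $\pm a\notin\mathcal N_{\mathcal X}(\bar x)$ and $\mathcal N_{\mathcal X}$ has a closed graph,

$$
\mathbb Ra\cap\mathcal N_{\mathcal X}(x)=\{0\}\qquad\text{for all }x\in\mathcal X\text{ near }\bar x.\tag{3.3}
$$

For such $x$, write $J=J(x,x)$ and let $v\in\mathcal N_{\mathcal X}(x)$. By (3.2), there is a scalar $\kappa$ with

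$$
J(v,0)=(v+\kappa a,-\kappa a)\in\mathcal N_{\mathcal X}(x)\times\mathcal N_{\mathcal X}(x).
$$

Then $\kappa=0$ by (3.3), so $J$ fixes the vector $(v,0)$. The same argument shows that $J$ fixes $(0,v)$ and that $Jb=0$.

Let $V(x)$ and $V'(x)$ be the two blocks of $(I-J(x,x))^\top b$. The identities above show that both are tangent fields of class $\mathscr C$, and that

$$
\langle V(\bar x)-V'(\bar x),a\rangle=\|b\|^2\ne0 .
$$

The values at $\bar x$ of tangent fields of class $\mathscr C$ form a subspace of $\mathcal L(\bar x)$. No nonzero $a\in\mathcal L(\bar x)$ is orthogonal to this subspace, so it equals $\mathcal L(\bar x)$. Lemma 3.1 gives (1). ∎

Failure can already occur with one block and with nondegeneracy at every feasible point.

**Example 3.9.** Let $\mathcal X$ be the unit $\ell_{3/2}$ ball in $\mathbb R^4$, and let $c(x)=x_1+x_2+x_3$. At a boundary point $x$, the normal $\nu(x)$ has entries $\operatorname{sign}(x_i)|x_i|^{1/2}$. If $x$ is feasible, then $\langle\nu(x),x\rangle=1$ and $\langle\nabla c,x\rangle=0$. Hence all feasible points are nondegenerate.

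Suppose $J$ is consistent near $e_4$. At nearby feasible boundary points, (3.2) gives $J\nu=\nu$ and $J\nabla c=0$. The Lipschitz field $V=(I-J)^\top\nabla c$ thus satisfies $\langle V,\nu\rangle=0$ and $\langle V,\nabla c\rangle=3$ there.

For $d\in\mathbb R^3$ with zero sum, take boundary points $x_t=(td,1-O(t^{3/2}))$. Since $V_4(e_4)=0$, we have $V_4(x_t)=O(t)$. Dividing $\langle V(x_t),\nu(x_t)\rangle=0$ by $\sqrt t$ and letting $t\downarrow0$ gives

$$
\sum_{i\le3}V_i(e_4)\operatorname{sign}(d_i)|d_i|^{1/2}=0.
$$

The choices $d=(1,-1,0),(0,1,-1),(1,1,-2)$ force $V(e_4)=0$, a contradiction.

### 3.4 Construction for polyhedra

Polyhedra are $C^\infty$-cone reducible, so Theorem 3.5 applies to them. We now give a formula that requires only linear algebra.

Let $\mathcal X=\{x:Ax\le b\}$, where $A$ has nonzero rows $a_i^\top$. Put $s=b-Ax$ and $S=\operatorname{Diag}(s)$. On the set $\Omega$ where all $s_i\ne0$, define

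$$
Q(x)=(I+A^\top S^{-2}A)^{-1}=I-A^\top(AA^\top+S^2)^{-1}A.\tag{3.4}
$$

The matrix $AA^\top+S^2$ appears in the multiplier function of Glad and Polak [4]. It is singular wherever the active rows are dependent. We show that $Q$ nevertheless stays Lipschitz smooth through these points.

We use the Dikin–Stewart–Todd bound [12]: if $B$ has full column rank, then $\chi(B):=\sup_D\|(B^\top DB)^{-1}B^\top D\|$ is finite, where $D$ ranges over positive diagonal matrices. Set $\chi=\chi([I\ \ A^\top]^\top)$ and $\alpha=\max_i\|a_i\|$.

**Theorem 3.10.** *The mapping (3.4) extends to a $C^{1,1}$ projective mapping for $\mathcal X$, whose derivative is $6\alpha^2\chi^2$-Lipschitz on $\mathbb R^n$. At any $x$,*

$$
Q(x)=Z(Z^\top GZ)^{-1}Z^\top,\qquad G=I+\sum_{s_i\ne0}s_i^{-2}a_ia_i^\top,\tag{3.5}
$$

*where the columns of $Z$ form a basis of $\{a_i:s_i=0\}^\perp$. If this space is trivial, then $Q(x)=0$.*

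*Proof.* On $\Omega$, put $W=QA^\top S^{-2}$ and $P=S^{-1}AQA^\top S^{-1}$. Then $\|W\|\le\chi$ and $0\preceq P\preceq I$. Let a dot denote differentiation in a fixed direction $h$, and let $E=\dot S=-\operatorname{Diag}(Ah)$. Direct differentiation gives

$$
\dot Q=2WSEW^\top,\qquad \dot WS=2WE(P-I),\qquad \ddot Q=WE(8P-6I)EW^\top .
$$

Hence $\|\ddot Q\|\le\ell\|h\|^2$ with $\ell=6\alpha^2\chi^2$. By polarization, $\|D^2Q\|\le\ell$ on $\Omega$.

Consider a point that lies on exactly one of the distinct hyperplanes $\{s_i=0\}$. Near it, we group proportional rows and write $Q^{-1}=R+\sigma^{-2}aa^\top$. Here $R\succ0$ is smooth, $\sigma$ is affine and $a\neq0$. Then

$$
Q=R^{-1}-\frac{R^{-1}aa^\top R^{-1}}{\sigma^2+a^\top R^{-1}a}
$$

is smooth across the hyperplane. So $Q$ extends smoothly, with $\|D^2Q\|\le\ell$, to the complement $\Omega'$ of finitely many affine subspaces of codimension two.

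For $x\in\Omega'$, the segment $[x,y]$ lies in $\Omega'$ for a dense set of $y$. Integration and continuity give, for all $x,y\in\Omega'$,

$$
\|DQ(y)-DQ(x)\|\le\ell\|y-x\|,\qquad\|Q(y)-Q(x)-DQ(x)[y-x]\|\le\tfrac\ell2\|y-x\|^2 .
$$

Thus $Q$ and $DQ$ extend continuously to $\mathbb R^n$, and both inequalities persist. The extension is positive semidefinite and has the stated smoothness.

Fix $x\in\mathbb R^n$ and let $y\to x$ within $\Omega$. From $P\preceq I$ we get $a_i^\top Q(y)a_i\le s_i(y)^2$. So $Q(x)a_i=0$ whenever $s_i(x)=0$, and $Q(x)=ZMZ^\top$ for some $M$. In the identity $Q(y)(I+A^\top S(y)^{-2}A)Z=Z$, the terms with $s_i(x)=0$ vanish. The limit is $Q(x)GZ=Z$, which proves (3.5). For $x\in\mathcal X$, we have $\operatorname{range}Z=\mathcal L(x)$. ∎

## 4 Projective Mappings for Convex Cones

### 4.1 Homogeneous cones

A closed, pointed, full-dimensional convex cone is *homogeneous* if its linear automorphisms act transitively on its interior. It is *symmetric* if it is also self-dual for some inner product. The faces of homogeneous cones behave much like those of the semidefinite cone [5]. Projective mappings, in contrast, separate the symmetric cones from all the others.

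**Theorem 4.1.** *For a homogeneous cone $\mathcal K$, the following are equivalent.*

1. *$\mathcal K$ is symmetric.*
2. *$\mathcal K$ has a polynomial projective mapping.*
3. *$\mathcal K$ has a $C^1$ pointed reduction at every point.*
4. *$\mathcal K$ has a continuous projective mapping, or equivalently, nondegeneracy over $\mathcal K$ is stable.*
5. *$\delta$ is upper semicontinuous on $\mathcal K$.*

*In particular, a nonsymmetric homogeneous cone is not $C^1$-cone reducible.*

The proof uses two published results.

**Ishi's matrix realization** [6, Section 3.2]. For every homogeneous cone there are block sizes $\nu_1,\dots,\nu_r$ and subspaces $\mathcal V_{lk}\subseteq\mathbb R^{\nu_l\times\nu_k}$, $k<l$, such that

- (V1) $CB\in\mathcal V_{lj}$ for $C\in\mathcal V_{lk}$, $B\in\mathcal V_{kj}$ and $j<k<l$;
- (V2) $AB^\top\in\mathcal V_{lk}$ for $A\in\mathcal V_{lj}$, $B\in\mathcal V_{kj}$ and $j<k<l$;
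- (V3) $CC^\top\in\mathbb RI$ for $C\in\mathcal V_{lk}$.

Let $\mathcal Z$ be the space of symmetric block matrices whose diagonal blocks are multiples of the identity and whose $(l,k)$ blocks lie in $\mathcal V_{lk}$. The cone is linearly isomorphic to $\{X\in\mathcal Z:X\succeq0\}$. Moreover, $X\mapsto TXT^\top$ is an automorphism whenever $T$ is block lower triangular with $T_{kk}\in\mathbb R_{>0}I$ and $T_{lk}\in\mathcal V_{lk}$.

We write $n_{lk}=n_{kl}=\dim\mathcal V_{lk}$. These are the off-diagonal dimensions in Vinberg's normal decomposition of the cone.

**Vinberg's criterion** [14]. If all $n_{lk}$ equal the same positive integer, then the cone is symmetric.

*Proof of Theorem 4.1.* Assume (1), and realize $\mathcal K$ as the cone of squares of a Euclidean Jordan algebra [3]. By Lemma 3.2, we may use the inner product of the algebra. Let $M_x$ denote multiplication by $x$, which is self-adjoint. If $x\in\mathcal K$ has eigenvalues $\lambda_i\ge0$, then $M_x$ acts on the Peirce space $(i,j)$ as $(\lambda_i+\lambda_j)/2$. Its null space is therefore the subalgebra formed by the Peirce spaces with $\lambda_i=\lambda_j=0$. The cone of squares of this subalgebra spans it and equals $\mathcal K\cap x^\perp=-\mathcal N_{\mathcal K}(x)$. Thus $Q(x)=M_x^2$ gives (2).

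The implications (2)⇒(3)⇒(4) follow from Lemma 3.1 and Proposition 3.4, and (4)⇒(5) follows from Theorem 3.3.

Assume (5), and use the matrix realization. Let $E_i$ have the identity in diagonal block $i$ and zeros elsewhere. For an index set $\Gamma$, put $F_\Gamma=\sum_{i\notin\Gamma}E_i$. Since $\mathcal Z$ contains a positive definite matrix, $\mathcal T_{\mathcal K}(F_\Gamma)=\{H\in\mathcal Z:H_{\Gamma\Gamma}\succeq0\}$. Hence

$$
\delta(F_{\{j\}})=1,\qquad\delta(F_{\{j,k\}})=2+n_{kj}.\tag{4.1}
$$

Automorphisms preserve $\delta$. Fix $j<k<l$. We prove two implications by letting automorphisms degenerate.

*Step 1: if $n_{lk}>0$, then $n_{kj}=n_{lj}$.* Choose $C\in\mathcal V_{lk}$ with $CC^\top=I$. If $B\in\mathcal V_{kj}$ and $BB^\top=\beta I$, then $(CB)(CB)^\top=\beta I$. So $B\mapsto CB$ is injective, and (V1) gives $n_{kj}\le n_{lj}$.

Let $T_t$ agree with the identity except for $(T_t)_{kk}=tI$ and $(T_t)_{lk}=C$. As $t\downarrow0$, we have $T_tE_kT_t^\top\to E_l$, while the other $E_i$ are fixed. Therefore

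$$
T_tF_{\{j,l\}}T_t^\top\to F_{\{j,k\}} .
$$

Upper semicontinuity and (4.1) give $n_{lj}\le n_{kj}$.

*Step 2: if $n_{kj}>0$, then $n_{lj}=n_{lk}$.* Choose $B\in\mathcal V_{kj}$ with $BB^\top=I$. The map $C\mapsto CB$ is injective, so $n_{lk}\le n_{lj}$.

Suppose the inequality is strict. By (V2) and (V3), there is $A\in\mathcal V_{lj}$ with $AB^\top=0$ and $AA^\top=I$. Let $T_t$ agree with the identity except for $(T_t)_{jj}=tI$, $(T_t)_{kj}=B$ and $(T_t)_{lj}=A$. Then $T_tE_jT_t^\top\to E_k+E_l$, so

$$
T_tF_{\{k,l\}}T_t^\top\to F_{\{j\}} .
$$

Upper semicontinuity gives $2+n_{lk}\le1$, which is impossible.

*Step 3.* Suppose two of $n_{kj},n_{lj},n_{lk}$ are positive. Then Step 1 or Step 2 applies and shows that all three are positive. Both steps now apply, so all three are equal.

Consequently, the graph with edges $\{k,l\}$ for $n_{lk}>0$ is a disjoint union of cliques, and $n_{lk}$ is constant on each clique. The cone $\mathcal K$ is the product of the cones belonging to these cliques. Each factor is a half-line or is symmetric by Vinberg's criterion. This proves (1). ∎

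The theorem extends to arbitrary sparsity patterns. For a graph $G$, let $\mathbb S_+(G)$ be the cone of positive semidefinite matrices whose off-diagonal entries vanish outside the edges of $G$. Its dual is the cone of partial matrices that have a positive semidefinite completion.

**Corollary 4.2.** *If $G$ is a disjoint union of cliques, then $\mathbb S_+(G)$ and its dual have polynomial projective mappings. Otherwise neither has a continuous one.*

*Proof.* In the first case both cones are symmetric. Otherwise $G$ contains an induced path $P_3$ on three vertices. Zero padding and extraction of a principal submatrix make $\mathbb S_+(P_3)$ a retract of $\mathbb S_+(G)$. The adjoint maps do the same for the duals. The cone $\mathbb S_+(P_3)$ and its dual are the two five-dimensional Vinberg cones, which are homogeneous and not symmetric [6, Example 3]. Apply Lemma 3.2 and Theorem 4.1. ∎

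### 4.2 Doubly nonnegative and completely positive cones

Let $\mathcal D_n=\{X\succeq0:X_{ij}\ge0\text{ for }i\neq j\}$, and let $\mathcal{CP}_n$ be the convex cone generated by the matrices $ww^\top$ with $w\ge0$. The two cones coincide for $n\le4$ [9].

The constraints defining $\mathcal D_n$ are strictly feasible, so its tangent cone is the intersection of their tangent cones. Thus

$$
\mathcal L(X)=\{H\in\mathbb S^n:\ u^\top Hv=0\ \ \forall u,v\in\operatorname{null}X,\quad H_{ij}=0\text{ if }i\ne j\text{ and }X_{ij}=0\}.\tag{4.2}
$$

The next theorem identifies the order at which projective mappings cease to exist.

**Theorem 4.3.** *For $n\le3$, the cone $\mathcal D_n=\mathcal{CP}_n$ has a $C^\infty$ projective mapping. For $n\ge4$, no closed convex cone between $\mathcal{CP}_n$ and $\mathcal D_n$ has a continuous one.*

*Proof.* For the first claim, Lemmas 3.1 and 3.2 reduce the task to showing that every $X\in\mathcal D_3$ is $C^\infty$-regular. This is trivial at $X=0$, where $\mathcal L(X)=\{0\}$.

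Let $X=ww^\top\ne0$. By (4.2), any $H\in\mathcal L(X)$ has the form $wz^\top+zw^\top$. If $w_j=0$, choose $i$ with $w_i\ne0$. Then $0=H_{ij}=w_iz_j$, so $z_j=0$. Hence $z=Dw$ for a diagonal matrix $D$, and $H$ is the value at $X$ of the field $Y\mapsto DY+YD$. This is a tangent field, since its flow $Y\mapsto e^{tD}Ye^{tD}$ preserves $\mathcal D_3$.

Let $\operatorname{rank}X\ge2$. Near $X$, the semidefinite constraint is either inactive or equivalent to $\det Y\ge0$. In the latter case its gradient at $X$ is a positive multiple of $uu^\top$, where $u$ spans $\operatorname{null}X$. This matrix has a nonzero diagonal entry, so the gradients of all active constraints are independent. The active constraints therefore give a $C^\infty$ pointed reduction to an orthant, and Proposition 3.4 applies.

For $n\ge4$, each cone in question has $\mathcal D_4=\mathcal{CP}_4$ as a retract, so it suffices to treat $\mathcal D_4$. For $t\ge0$, consider the Gram matrix of $(1,0),(1,0),(1,1),(0,t)$:

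$$
X_t=\begin{pmatrix}1&1&1&0\\1&1&1&0\\1&1&2&t\\0&0&t&t^2\end{pmatrix}\in\mathcal D_4 .
$$

Put $u=e_1-e_2$ and $v=e_1-e_3$. The null space of $X_t$ is spanned by $u$ and $tv+e_4$. For $t>0$, every $H\in\mathcal L(X_t)$ satisfies $H_{14}=H_{24}=0$ and $u^\top H(tv+e_4)=0$, and hence $u^\top Hv=0$. Therefore

$$
uv^\top+vu^\top\in\operatorname{span}\mathcal N_{\mathcal D_4}(X_t)\qquad\text{for all }t>0 .
$$

On the other hand, $H=e_1e_3^\top+e_3e_1^\top$ belongs to $\mathcal L(X_0)$ and satisfies $u^\top Hv=-1$. The inclusion thus fails at $t=0$, and Theorem 3.3 applies. ∎

**Remark 4.4.** The cone $\mathcal D_3$ shows that pointed reductions cannot be replaced by cone reductions in Theorem 3.5. Its tangent cone at $e_1e_1^\top$ is $\mathbb R\times\mathbb R^2_+\times\mathcal D_2$. If $\mathcal D_3$ were $C^1$-cone reducible there, (3.1) would make every nearby tangent cone isomorphic to a tangent cone of this product. Each such cone is polyhedral or has the form $\mathbb R^a\times\mathbb R_+^{3-a}\times\mathcal D_2$. At nearby points $ww^\top$ with $w>0$, however, the tangent cone is $\mathbb R^3\times\mathbb S^2_+$. It is of neither type, because $\mathcal D_2$ has a two-dimensional face and $\mathbb S^2_+$ does not.

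### 4.3 Polynomial and exponential cones

The remaining rows of Table 1 follow from short computations.

**Proposition 4.5.**

1. *No continuous projective mapping exists for the copositive cone of order at least 3, or for the cones of nonnegative or sum-of-squares forms of degree $2d\ge4$ in at least two variables.*
2. *No locally Hölder continuous projective mapping exists for the exponential cone $\operatorname{cl}\{(x,y,z):y>0,\ ye^{x/y}\le z\}$.*

*Proof.* (1) Nonnegative binary forms are sums of squares. By Lemma 3.2, it therefore suffices to treat copositive forms in three variables and nonnegative binary forms. In both cases the dual cone is generated by point evaluations. So $\delta(q)$ is the dimension of the span of the evaluations at the zeros of $q$, taken in $\mathbb R^3_+$ or $\mathbb R^2$, respectively. Each of the forms

$$
(x_1+x_2-tx_3)^2+x_1x_2,\qquad (x_1^2-t^2x_2^2)^2(x_1^2+x_2^2)^{d-2}
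$$

has two projective zeros for $t>0$ and one for $t=0$. Thus $\delta$ is not upper semicontinuous, and Theorem 3.3 applies.

(2) Let $\bar p=(0,0,1)$ and $p_s=(se^{-s},e^{-s},1)$. The cone contains the points $p_s$ and the points $(-t,0,1)$ with $t\ge0$. Letting $s\to\infty$ shows that $e_1\in\mathcal L(\bar p)$. A Hölder projective mapping would therefore give a Hölder tangent field $V$ with $V(\bar p)=e_1$.

The normal at $p_s$ is $(1,1-s,-e^{-s})$, so

$$
V_2(p_s)=\frac{V_1(p_s)-e^{-s}V_3(p_s)}{s-1}\sim\frac1s\qquad(s\to\infty).
$$

Since $V_2(\bar p)=0$ and $\|p_s-\bar p\|\sim se^{-s}$, the field $V$ is not Hölder continuous of any order. ∎

## 5 Conclusion

A closed convex set has a $C^\infty$ projective mapping exactly when it has $C^\infty$ pointed reductions everywhere. The semi-envelope of [7] therefore applies, under its other hypotheses, to all compact $C^\infty$-cone reducible sets, with an explicit formula for polytopes. No projective mapping of the required smoothness exists for nonsymmetric homogeneous cones, for doubly nonnegative cones of order at least four, or for the exponential cone. By Theorem 3.8, no other choice of $J$ that is independent of the objective repairs (FBSE) for all nondegenerate problems over products of these sets.

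These negative results do not exclude special constraints or reformulations with additional variables. We leave open whether every compact convex semialgebraic set is the linear image of a compact convex set that has a $C^\infty$ projective mapping.
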